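# Error Localization in Analog Lagrange Coded Computing: Pairwise Error Probabilities and Error Exponents of DFT Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog Lagrange Coded Computing (ALCC) can withstand Byzantine workers because honest responses form codewords of a Discrete Fourier Transform (DFT) code. Borah and Harshan gave a lower bound on the pairwise error probability of locating these workers, assuming i.i.d. Gaussian noise on the coefficients of the error-locator polynomial. We replace this bound by the exact probability, and then remove the assumption.

Our main result concerns Gaussian precision noise at the workers, a known number $A$ of errors, and the decoder that solves the square key equation. This is their decoder when $A$ equals the correction capability. For every error vector, we determine the small-noise exponents of the pairwise and overall localization errors. They are given by a variational formula, and their square roots are within a factor $4A$ of explicit quantities, uniformly in the code length, error positions and error values.

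We also show that averaging the locator polynomials of several codewords gives an exponent limited by the smallest injected error. We construct a polynomial-time joint localizer whose exponent is at least the sum of the individual exponents divided by $16A^2$. Finally, if at most half of the unreliable workers are Byzantine, evenly spaced shares maximize the worst-case exponent of the single-codeword decoder up to a factor polynomial in $A$.

## I. Introduction

A master that distributes a large computation must allow for workers that are slow, curious or dishonest. Lagrange Coded Computing [2] handles all three for polynomial computations over finite fields. ALCC [3] carries the construction over to floating-point data.

Borah and Harshan [1] made ALCC robust to Byzantine workers by applying a DFT decoder to the responses. The decoder computes an error-locator polynomial and accuses the workers at whose evaluation points it is smallest. Since honest responses also carry precision noise, this localization step can fail.

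### A. Motivation

The main theorem of [1], its Theorem 1, bounds from below the probability that a given honest worker is ranked as more suspicious than a given Byzantine worker. It gives no upper bound, so it cannot certify that localization succeeds. It also places the noise directly on the locator coefficients, a simplification that [1] adopts for tractability. The actual locator is a rational function of the workers' noise.

The joint localizer and the share assignment of [1] are both designed from this bound. This leads to three questions. (i) What is the exact pairwise error probability in the simplified model? (ii) How fast does it decay under the actual precision noise? (iii) What does the answer imply for the two design problems?

### B. Contributions

Throughout, the injected errors are arbitrary but fixed, and the number $A$ of Byzantine workers is known, as in [1, Theorem 1].

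1) In the model of [1, Theorem 1], we give the exact pairwise error probability at every noise level. It increases with the noise variance, a property that [1] proves only for its bound (Section III-A).

2) For Gaussian noise at the workers and the square key equation, we determine the pairwise and overall error exponents. We give explicit two-sided estimates that need no separation between the errors, and a closed form that is asymptotically exact for a fixed number of separated errors (Section III-B).

3) We show that the $M$-fold gain in exponent that the simplified model predicts from averaging $M$ locators fails under the actual noise. A different joint localizer adds the exponents of the codewords, up to a factor $16A^2$. For linearly independent error vectors, it is also optimal among consistent syndrome-based localizers, up to a factor polynomial in the redundancy and the condition number of the errors (Section III-C).

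4) When at most half of the unreliable workers are Byzantine, we determine the best worst-case exponent of the single-codeword decoder over all share assignments, up to a factor polynomial in $A$. An explicit assignment attains it within that factor (Section IV).

### C. Novelty

Table I compares our analysis with [1]. The later works [4], [5] study localization for other coded computing schemes, and [5] again uses a pairwise lower bound as a surrogate.

**Table I.** Results on the localization error.

| Aspect | [1] | This work |
|---|---|---|
| Pairwise error, locator noise | Lower bound | Exact at every noise level |
| Pairwise error, worker noise | Simulation | Exact exponent (square key equation) |
| Overall error | Surrogate | Upper bound and exact exponent in both settings above |
| Joint localization | Gain in the surrogate | Proved gain under worker noise |
| Share assignment | Search on a surrogate | Explicit, worst-case optimal up to $\mathrm{poly}(A)$ |

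Several of our tools are classical. The Gaussian integral in Theorem 1 comes from noncoherent detection [6], [7], and only its application here is new. First-order sensitivities of the roots of a locator polynomial appear in [8]. Error bounds for Prony's method with clustered nodes appear in [9], and [10] studies the estimation of the number of errors. Theorem 2 instead measures the distance to a wrong decision from both sides, for every error pattern, including those for which linearization is not valid. One step of its proof adapts the idea, due to Rump [11], that Hankel structure does not increase the distance to singularity.

Our joint localizer combines matrix pencils [12] with spatial smoothing [13]. Subspace localization for DFT codes was studied in [14], and stability with multiple snapshots in [15]. Correcting more than half the minimum distance with several codewords is known in exact arithmetic [16]. What we add is the comparison of exponents at each error matrix. The exponential ill-conditioning of contiguous Fourier submatrices, which underlies Section IV, is studied in [17].

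## II. ALCC with Byzantine Worker Nodes

### A. Computation at the Workers

Worker $n\in[N]$ is associated with the point $x_n=e^{-2\pi\iota(n-1)/N}$, where $\iota^2=-1$, and returns $M$ numbers. For each of these $M$ entries, the correct responses are the values at $x_1,\dots,x_N$ of a polynomial of degree less than $K$. Put $r=N-K$ and $v=\lfloor r/2\rfloor$.

Every returned number carries independent $\mathcal{CN}(0,\sigma_q^2)$ precision noise. The workers in a set $\mathcal L$ of size $A\ge1$ also add errors that do not depend on this noise.

For one received codeword $(R_1,\dots,R_N)$, the syndromes are $s_a=\sum_nR_nx_n^{a+1}$ for $0\le a<r$. By orthogonality of the Fourier vectors,

$$s=s^\circ+w,\qquad s^\circ_a=\sum_{k\in\mathcal L}e_kx_k^a. \tag{1}$$

Here $e_k$ is $x_k$ times the error of worker $k$, and the $w_a$ are i.i.d. $\mathcal{CN}(0,\nu^2)$ with $\nu^2=N\sigma_q^2$.

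### B. Notation

Let $\mathcal P_b$ be the space of complex polynomials of degree at most $b$. We write $\|p\|$ for the Euclidean norm of the coefficients. It equals the $L^2$ norm for the uniform probability measure on the unit circle. The maximum modulus on the circle is $\|p\|_\infty$.

A syndrome vector acts on polynomials by $s(p)=\sum_ap_as_a$. Thus $s^\circ=\sum_ke_k\,\mathrm{ev}_{x_k}$, where $\mathrm{ev}_x(p)=p(x)$. The true locator and the associated Lagrange polynomials are

$$g=\prod_{k\in\mathcal L}(z-x_k),\qquad g_k=\frac{g}{z-x_k},\qquad \ell_k=\frac{g_k}{g'(x_k)}.$$

A probability $P$ has *exponent* $d^2$ if $-\nu^2\ln P\to d^2$ as $\nu\to0$. Lower and upper bounds on an exponent refer to the lower and upper limits. Finally, put $G_b(y)=e^{-y}\sum_{a<b}y^a/a!$. A noise vector with $b$ entries satisfies $\Pr(\|w\|\ge d)=G_b(d^2/\nu^2)$, which has exponent $d^2$.

### C. DFT-Based Error Localization

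Suppose that $A\le v$ and every $e_k$ is nonzero. The decoder finds the monic polynomial $\bar g$ of degree $A$ that solves the *square key equation*

$$s(\bar gh)=0\qquad\text{for all }h\in\mathcal P_{A-1}. \tag{2}$$

This equation uses the first $2A$ syndromes, and we truncate $s$ and $w$ accordingly when discussing it. Its solution is almost surely unique. For $A=v$ it is the system in [1, eq. (5)], up to indexing. For $A<v$ that system is overdetermined, and (2) keeps its first $A$ equations.

The decoder outputs the $A$ indices with the smallest $|\bar g(x_n)|$. For $i\in\mathcal L$ and $j\notin\mathcal L$, define

$$PEP_{j,i}=\Pr\big(|\bar g(x_j)|\le|\bar g(x_i)|\big).$$

The localization error probability $P_{error}$ is the probability of the union of these events.

## III. Error Localization for Robust ALCC

### A. Independent Localization under Locator Noise

In this subsection only, we follow [1] and take $\bar g$ to be $g$ with independent $\mathcal{CN}(0,\sigma_p^2)$ noise added to each of its $A+1$ coefficients. Define

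$$D=\sum_{a=0}^A(x_j/x_i)^a,\qquad J_{j,i}=\frac{|g(x_j)|^2}{2\sigma_p^2(A+1+|D|)}.$$

**Theorem 1.** *In the locator-noise model, for every $\sigma_p>0$,*

$$PEP_{j,i}=\frac1{2\pi}\int_0^\pi\exp\left(-\frac{|g(x_j)|^2}{2\sigma_p^2(A+1+|D|\cos\phi)}\right)d\phi. \tag{3}$$

*In particular, $PEP_{j,i}$ is strictly increasing in $\sigma_p$, and*

$$\frac{e^{-J_{j,i}}}{8\sqrt{1+J_{j,i}}}\le PEP_{j,i}\le\frac{e^{-J_{j,i}}}{2}. \tag{4}$$

*Proof:* See Appendix A.

The probability of a union lies between the largest individual probability and the sum of them. This gives the following.

**Corollary 1.** *In the locator-noise model, with $J=\min_{j,i}J_{j,i}$,*

$$\frac{e^{-J}}{8\sqrt{1+J}}\le P_{error}\le\frac{A(N-A)}2\,e^{-J}.$$

For comparison, the bound in [1, Theorem 1] involves a constant $\eta>0$ and is a constant multiple of

$$\exp\left(-\frac{|g(x_j)|^2}{2\sigma_p^2(A+1-\operatorname{Re}D+2/\eta)}\right).$$

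Take $N=31$, $A=6$ and $\eta=50$, as in the experiments of [1]. For adjacent indices, that bound decays at more than seven times the true rate. If instead $\eta(|D|+\operatorname{Re}D)<2$, then (4) shows that the bound fails for small $\sigma_p$. This happens for every $\eta$ when $D=0$.

### B. Independent Localization under Precision Noise

We now return to the actual model (1) and the decoder (2). Define nonnegative numbers $d_{j,i}$ and $d$ by

$$d_{j,i}^2=\min_{\substack{0\ne p\in\mathcal P_A\\ |p(x_j)|\le|p(x_i)|}}\ \max_{0\ne h\in\mathcal P_{A-1}}\frac{\left|\sum_{k\in\mathcal L}e_k\,p(x_k)h(x_k)\right|^2}{\|ph\|^2},\qquad d=\min_{j,i}d_{j,i}. \tag{5}$$

Two explicit quantities control $d_{j,i}$. Let $B_j$ be the $A\times A$ Hankel matrix with entries $s^\circ_{a+b+1}-x_js^\circ_{a+b}$, for $0\le a,b<A$. Set

$$\lambda_j=\sigma_{\min}(B_j),\qquad \omega_{j,i}=\frac{|e_i\,g'(x_i)\,g(x_j)|}{\|gg_i\|}.$$

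Informally, $\lambda_j$ measures the noise needed to create a false root at $x_j$. The quantity $\omega_{j,i}$ measures the noise needed to raise $|\bar g(x_i)|$ to the level $|g(x_j)|$.

For a sharper estimate, put $\Phi_n=\sum_{k\in\mathcal L}\ell_k(x_n)\ell_k/e_k$, and define

$$\tilde d_{j,i}=\frac{|g(x_j)|}{\sqrt{\|g\Phi_j\|^2+\|g\Phi_i\|^2+2|\langle g\Phi_j,g\Phi_i\rangle|}},\qquad \Gamma=A\sum_{k\in\mathcal L}\frac{\|gg_k\|}{|e_k|\,|g'(x_k)|^2}.$$

**Theorem 2.** *Let $1\le A\le v$, and let $\mathcal L$ and the nonzero errors $e_k$ be arbitrary. Under (1), the decoder (2) has the following properties.*

*(a) $PEP_{j,i}$ has exponent $d_{j,i}^2$, and $P_{error}$ has exponent $d^2$. For every $\nu>0$,*

$$PEP_{j,i}\le G_{2A}(d_{j,i}^2/\nu^2),\qquad P_{error}\le G_{2A}(d^2/\nu^2).$$

*(b) We have*

$$\frac{\min\{\lambda_j,\omega_{j,i}\}}{4A}\le d_{j,i}\le\min\{\sqrt A\,\lambda_j,\ A\,\omega_{j,i}\}.$$

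*(c) Let $\varepsilon=\Gamma\tilde d_{j,i}$. Then $d_{j,i}\ge\tilde d_{j,i}/(1+\varepsilon)$. If $\varepsilon<1/6$, then also $d_{j,i}\le\tilde d_{j,i}/(1-3\varepsilon)$.*

*Proof:* See Appendix B.

The factors in (b) depend only on $A$, whereas $d_{j,i}$ can be exponentially small in $N$ (Section IV).

**Corollary 2.** *Fix $A$ and let $N\to\infty$, with $A\le v$. Suppose that the Byzantine points stay a fixed distance apart, and that the $|e_k|$ stay in a compact subset of $(0,\infty)$. Then the exponent of $P_{error}$ is $(1+O(1/N))\min_{j,i}\tilde d_{j,i}^2$.*

*Proof:* Here $\Gamma=O(1)$ and $\|g\Phi_i\|$ is bounded away from zero. A neighbour $j$ of a Byzantine index has $|g(x_j)|=O(1/N)$, so $\min\tilde d_{j,i}=O(1/N)$. Apply the upper bound in (c) to the minimizing pair. Apply the lower bound, which increases with $\tilde d_{j,i}$, to all pairs. ∎

### C. Joint Error Localization

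Let $s^{(1)},\dots,s^{(M)}$ be the syndromes of the $M$ codewords. Let $E=(e_k^{(m)})$ be the $A\times M$ error matrix, whose rows $E_k$ are all nonzero.

When every entry of $E$ is nonzero, [1] applies the ranking rule to the average of the $M$ locators. In the locator-noise model, with independent noise across codewords, this multiplies each $J_{j,i}$ by $M$. Under the actual noise, one codeword can spoil the average.

**Proposition 1.** *Let $A\le v$, and let every entry of $E$ be nonzero. Under (1), localization from the average of the solutions of (2) has exponent at most $2A\min_{k,m}|e_k^{(m)}|^2$, for every $M$.*

*Proof:* See Appendix C.

We therefore combine the syndromes themselves. Write $\sigma_a(\cdot)$ for the $a$-th largest singular value, taken to be zero if the matrix has fewer than $a$ rows or columns.

> **Algorithm 1: Joint localization by rank drop**
>
> 1. For $n\in[N]$ and $1\le b<r$, form the $(r-b)\times Mb$ matrix $H_{n,b}$. Its entry in row $a$ and column $(m,c)$ is $s^{(m)}_{a+c+1}-x_ns^{(m)}_{a+c}$, where $0\le a<r-b$ and $0\le c<b$.
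> 2. Compute the scores $T(n)=\max_b\,\sigma_A(H_{n,b})/\sqrt b$.
> 3. Output the $A$ indices with the smallest scores.

The algorithm uses fewer than $Nr$ singular value decompositions, each of size at most $r\times Mr$. Let $T^\circ(n)$ be the noiseless score, and put $\tau=\min_{j\notin\mathcal L}T^\circ(j)$.

Call a localizer *consistent* if it sees the responses only through the syndromes, and its error probability tends to zero as $\nu\to0$ for every set of $A$ workers and every error matrix of rank $A$. Such a localizer may know $A$ and $\nu$, and may use unlimited computation.

**Theorem 3.** *Let $1\le A\le r-1$. Under (1), Algorithm 1 has error probability at most $G_{rM}(\tau^2/(16\nu^2))$, and hence exponent at least $\tau^2/16$. Moreover:*

*(a) If $A\le v$, then $\tau>0$ for every $E$, and*

$$\frac{\tau^2}{16}\ge\frac1{16A^2}\sum_m\big(d^{(m)}\big)^2.$$

*The sum runs over the codewords corrupted by all $A$ workers, and $(d^{(m)})^2$ is the exponent of codeword $m$ in Theorem 2.*

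*(b) If $E$ has rank $A$, then $\tau>0$, so Algorithm 1 is consistent. At this $E$, every consistent localizer has exponent at most*

$$4Ar^2\left(\frac{\sigma_1(E)}{\sigma_A(E)}\right)^2\cdot\frac{\tau^2}{16}.$$

*Proof:* See Appendix D.

The positivity in (a) holds however the Byzantine workers collude in choosing which entries to corrupt and by how much.

## IV. Robust ALCC with Profiled Worker Nodes

Suppose that only $\mu$ of the workers are unreliable. The master assigns them a set $\mathcal Q\subseteq[N]$ of $\mu$ evaluation indices, and ranks only those indices. In [1], this set is chosen by minimizing an averaged surrogate over the $\binom N\mu$ possibilities.

We optimize the worst-case exponent of the decoder (2). Let $d_*(\mathcal Q)$ be the infimum of $d_{j,i}$ over all $\mathcal L\subset\mathcal Q$ with $1\le|\mathcal L|\le A$, all errors with $|e_k|\ge1$, and all $i\in\mathcal L$ and $j\in\mathcal Q\setminus\mathcal L$. In each case the decoder is told $|\mathcal L|$. Define

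$$\Xi(\mu,A)=\mu\prod_{b=1}^{A-1}\cot^2\frac{\pi b}{2\mu},\qquad \mathcal Q_{even}=\{1+\lfloor nN/\mu\rfloor:0\le n<\mu\}.$$

**Theorem 4.** *Let $\mu\le N$ and $1\le A\le\min\{v,\mu/2\}$. For every $\mathcal Q$ of size $\mu$,*

$$d_*(\mathcal Q)\le\frac{11A^{9/2}}{\Xi(\mu,A)},\qquad\text{whereas}\qquad d_*(\mathcal Q_{even})\ge\frac1{36A^4\,\Xi(\mu,A)}.$$

*Proof:* See Appendix E.

The condition $A\le\mu/2$ follows from $A\le v$ whenever $\mu>r$. If $\mu\le r$, the master can simply discard all unreliable responses.

Taking logarithms and passing to a Riemann integral gives the exact exponential rate.

**Corollary 3.** *Under the hypotheses of Theorem 4, let $\mu\to\infty$ with $A/\mu\to\alpha\in(0,1/2]$. Then*

$$-\frac1\mu\ln d_*(\mathcal Q_{even})^2\ \longrightarrow\ 4\int_0^\alpha\ln\cot\frac{\pi t}2\,dt,$$

*and the best assignment has the same limit.*

The case $\mu=N$ gives the worst-case exponent when no trust profiles are available.

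**Remark.** No choice of $\sigma_p$ makes the locator-noise model reproduce all the true pairwise exponents. Fix $A\ge2$, let $N$ grow, and let $\mathcal L$ be a block of consecutive indices. Take $j$ adjacent to the block and $j'$ opposite to it. Theorem 1 gives $J_{j',i}/J_{j,i}=\Theta(N^{2A})$.

On the other hand, $\|\ell_k\|\ge1/|g'(x_k)|=\Omega(N^{A-1})$. By (11) in Appendix E, some signs $e_k=\pm1$ give $d_{j',i}=O(N^{2-2A})$. Theorem 4 with $\mu=N$ gives $d_{j,i}=\Omega(N^{1-2A})$. The true ratio of exponents is therefore only $O(N^2)$.

## V. Summary and Future Directions

We have replaced the pairwise lower bound of [1] by an exact formula, and determined the localization exponents of the square key equation under the actual precision noise. These exponents lead to provable guarantees for joint localization and share assignment.

Theorem 2 does not cover the least-squares solution of the overdetermined key equation when $A<v$, and a two-sided estimate for that decoder remains open. The polynomial factors in Theorems 3 and 4 have not been optimized, and they are large for small systems. It would also be useful to determine the exponents when $A$ must be estimated.

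## Appendix

### A. Proof of Theorem 1

Write $c=g(x_j)$, $\bar g(x_j)=c+Z_1$ and $\bar g(x_i)=Z_2$. The pair $(Z_1,Z_2)$ is circular Gaussian. Both variances equal $\alpha=(A+1)\sigma_p^2$, and the covariance has modulus $\beta=|D|\sigma_p^2<\alpha$. By circular symmetry, $PEP_{j,i}=F(|c|^2)$ for a bounded continuous function $F$.

Now replace $c$ by an independent $\mathcal{CN}(0,u)$ variable, with $u>0$. Then $|c+Z_1|^2-|Z_2|^2$ is distributed as $\mu_+X_1+\mu_-X_2$, where $X_1,X_2$ are independent unit exponentials. The numbers $\mu_+>0>\mu_-$ are the eigenvalues of the covariance matrix multiplied by $\mathrm{diag}(1,-1)$. Their sum is $u$, and their product is $\beta^2-\alpha(\alpha+u)$. Hence

$$\frac1u\int_0^\infty F(y)e^{-y/u}dy=\frac{-\mu_-}{\mu_+-\mu_-}=\frac12-\frac{u}{2\sqrt{(u+2\alpha)^2-4\beta^2}}.$$

Averaging the right side of (3) in the same way gives

$$\frac1{2\pi}\int_0^\pi\left(1-\frac u{u+2\alpha+2\beta\cos\phi}\right)d\phi,$$

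which has the same value. Uniqueness of Laplace transforms proves (3). Its integrand is strictly increasing in $\sigma_p$.

Write $J=J_{j,i}$. The integrand is at most $e^{-J}$, which gives the upper bound in (4). For $0\le\phi\le\sqrt{2/(1+J)}$,

$$\alpha+\beta\cos\phi\ge(\alpha+\beta)\Big(1-\frac{\phi^2}4\Big)\ge(\alpha+\beta)\frac{J+1/2}{J+1}.$$

Since $J(J+1)\le(J+1/2)^2$, the integrand is at least $e^{-J-1/2}$ on this interval. The lower bound follows from $\sqrt2/(2\pi\sqrt e)>1/8$. ∎

### B. Proof of Theorem 2

We use three elementary facts. First, $\|h\|_\infty\le\sqrt b\,\|h\|$ for $h\in\mathcal P_{b-1}$. Second, if $b\ge2$, $h\in\mathcal P_{b-2}$ and $|x|=1$, then

$$\|(z-x)h\|\ge2\sin\frac{\pi}{2b}\,\|h\|\ge\frac{2\sqrt2}{b}\|h\|. \tag{6}$$

Indeed, the Gram matrix of multiplication by $z-x$ is tridiagonal, with least eigenvalue $2-2\cos(\pi/b)$. Third, an event that contains a neighbourhood of a noise vector $w_0$ has exponent at most $\|w_0\|^2$. This follows by bounding the Gaussian density on a small ball around $w_0$.

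Call $p\in\mathcal P_A$ *feasible* if $p\ne0$ and $|p(x_j)|\le|p(x_i)|$. Let $I(p)$ be the inner maximum in (5). It is the squared norm of $s^\circ$ restricted to $p\mathcal P_{A-1}$. Therefore $I(p)$ is the least value of $\|w\|^2$ subject to

$$(s^\circ+w)(ph)=0\qquad\text{for all }h\in\mathcal P_{A-1}. \tag{7}$$

The subspace $p\mathcal P_{A-1}$ has the continuously varying basis $pz^a$, $0\le a<A$. So $I$ is continuous for $p\neq0$. It is also scale invariant, and hence the minimum in (5) exists.

**Part (a).** A pairwise error makes $\bar g$ a feasible solution of (7), so $\|w\|\ge d_{j,i}$. This proves both upper bounds on the probabilities.

Conversely, every feasible polynomial is a limit of polynomials $p$ of degree $A$ with distinct roots $z_1,\dots,z_A$ and $|p(x_j)|<|p(x_i)|$. For such a $p$, the functionals vanishing on $p\mathcal P_{A-1}$ are exactly the sums $\sum_ac_a\,\mathrm{ev}_{z_a}$. Those with every $c_a\ne0$ are dense among them. Their $A\times A$ Hankel matrices are nonsingular, by the Vandermonde factorization.

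At such a syndrome, $\bar g$ is a multiple of $p$ and depends continuously on the syndrome. The pairwise error therefore occurs throughout a neighbourhood. These syndromes can be chosen at distance arbitrarily close to $d_{j,i}$ from $s^\circ$, so the exponent is $d_{j,i}^2$. A finite union then has exponent $d^2$.

**Part (b), the bound by $\lambda_j$.** The matrix $B_j$ is complex symmetric. By the Takagi factorization [18], it equals $U\Sigma U^T$, with $U$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence some unit vector $y\in\mathcal P_{A-1}$ satisfies $B_jy=\lambda_jy^*$, where $y^*$ has the conjugated coefficients.

The polynomial $p=(z-x_j)y$ is feasible. For $h\in\mathcal P_{A-1}$,

$$|s^\circ(ph)|=|h^TB_jy|=\lambda_j|\langle h,y\rangle|\le\lambda_j\int|yh|,$$

where integrals are averages over the unit circle. Put $t=\sqrt2/A$. By (6), $t\|yh\|\le\|ph\|$. The Cauchy–Schwarz inequality gives

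$$\Big(\int|yh|\Big)^2\le\big(\|ph\|^2+t^2\|yh\|^2\big)\int\frac1{|z-x_j|^2+t^2}\le\frac{2\|ph\|^2}{t\sqrt{4+t^2}}\le A\|ph\|^2.$$

Thus $d_{j,i}\le\sqrt A\,\lambda_j$.

**Part (b), the bound by $\omega_{j,i}$.** Choose a unit functional $u$ with $u(gg_i)=\|gg_i\|$. For $t\in\mathbb C$, form the $(A+1)\times(A+1)$ matrix whose first $A$ rows are $((s^\circ+tu)_{a+b})_{b=0}^A$, for $0\le a<A$, and whose last row is $(1,x_n,\dots,x_n^A)$. Its determinant $F_n(t)$ is a polynomial of degree at most $A$.

Near $t=0$, we have $F_n(t)=\Delta(t)p_t(x_n)$. Here $\Delta$ is the leading $A\times A$ minor, $\Delta(0)\ne0$, and $p_t$ is the monic locator for the noise $tu$, with $p_0=g$. Taking $h=g_i$ in (7) gives

$$e_ig'(x_i)\,p_t(x_i)=-t\,u(p_tg_i).$$

It follows that $F_i(0)=0$ and $|F_i'(0)|=|F_j(0)|/\omega_{j,i}$.

For one choice of $c\in\{1,-1\}$, the polynomial $F=F_j-cF_i$ satisfies $|F'(0)/F(0)|\ge1/\omega_{j,i}$. Now $-F'(0)/F(0)$ is the sum of the reciprocals of at most $A$ roots. Some root therefore has $|t|\le A\omega_{j,i}$.

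At this root, the matrix with last row $(x_j^b-cx_i^b)_{b=0}^A$ is singular. A nonzero kernel vector $p$ solves (7) with $w=tu$ and satisfies $p(x_j)=c\,p(x_i)$. Thus $d_{j,i}\le A\omega_{j,i}$.

**Part (b), the lower bound.** Let a feasible $p$ and a vector $w$ satisfy (7). The matrix $B_j$ is nonsingular, by the Vandermonde factorization. We may assume $\|w\|\le\lambda_j/(4\sqrt A)$, since otherwise there is nothing to prove.

Write $p=\beta g+(z-x_j)y$, where $\beta=p(x_j)/g(x_j)$ and $y\in\mathcal P_{A-1}$. By (7), the entries of $B_jy$ are $-w(pz^a)$. Hence $\lambda_j\|y\|\le\sqrt A\,\|w\|\|p\|$, so $\|y\|\le\|p\|/4$. This gives $\|p-\beta g\|\le\|p\|/2$. Therefore $\|p\|\le2|\beta|\|g\|$, and in particular $\beta\ne0$.

By feasibility and (7) with $h=g_i$,

$$|\beta|\,|e_ig'(x_i)g(x_j)|\le|e_ig'(x_i)p(x_i)|=|w(pg_i)|\le2|\beta|\,\|w\|\,\|g\|\,\|g_i\|_\infty. \tag{8}$$

We also have, using (6) in the second chain,

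$$\|g\|^2\le\|g^2\|\le2\|gg_i\|,\qquad \|g_i\|_\infty^2\le\sqrt{2A}\,\|g_i^2\|\le A^{3/2}\|gg_i\|.$$

Thus $\|g\|\|g_i\|_\infty\le2A\|gg_i\|$, and (8) gives $\|w\|\ge\omega_{j,i}/(4A)$.

**Part (c).** Write a solution of (7) as $p=\beta g+\sum_k\delta_kg_k$, and put $\xi=A\sum_k|\delta_k|$. By (6),

$$\|(p-\beta g)h\|\le\xi\|gh\|\qquad\text{for all }h\in\mathcal P_{A-1}.$$

Taking $h=g_k$ in (7) gives $e_kg'(x_k)^2\delta_k=-w(pg_k)$. Summing over $k$ yields $\xi\le\Gamma\|w\|(|\beta|+\xi)$.

Suppose that $\theta=\Gamma\|w\|<1$. Then $\beta=0$ forces $p=0$, so the key equation is nonsingular. Its monic solution has $\xi\le\theta/(1-\theta)$.

Lagrange interpolation gives $s^\circ(y\Phi_n)=y(x_n)$ for $y\in\mathcal P_{A-1}$. Applying this to $y=p-g$ gives $p(x_n)=g(x_n)-w(p\Phi_n)$. For $|c|\le1$ and $\Psi_c=g(\Phi_j-c\Phi_i)$, we obtain

$$\big|p(x_j)-c\,p(x_i)-g(x_j)+w(\Psi_c)\big|\le\frac{\theta}{1-\theta}\|w\|\,\|\Psi_c\|. \tag{9}$$

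Note that $\max_{|c|\le1}\|\Psi_c\|=|g(x_j)|/\tilde d_{j,i}$.

If $p$ is feasible, then $p(x_j)=c\,p(x_i)$ for some $|c|\le1$. Now (9) gives $\tilde d_{j,i}\le\|w\|/(1-\theta)$, which is equivalent to $\|w\|\ge\tilde d_{j,i}/(1+\varepsilon)$. This last inequality also holds when $\theta\ge1$, because then $\|w\|\ge\tilde d_{j,i}/\varepsilon$.

For the upper bound, choose $c$ to maximize $\|\Psi_c\|$, and a unit functional $u$ with $u(\Psi_c)=\|\Psi_c\|$. Put $R=\tilde d_{j,i}/(1-3\varepsilon)$ and $\theta=\Gamma R$, so that $\theta<1/3$. The monic locator $p_t$ for the noise $tu$ is holomorphic in a neighbourhood of $|t|\le R$.

The linear function $g(x_j)-t\|\Psi_c\|$ vanishes at a point of modulus $\tilde d_{j,i}<R$. On $|t|=R$, its modulus is at least

$$(R-\tilde d_{j,i})\|\Psi_c\|=\frac{3\theta}{1+3\theta}R\|\Psi_c\|>\frac\theta{1-\theta}R\|\Psi_c\|.$$

By (9) and Rouché's theorem, $p_t(x_j)=c\,p_t(x_i)$ for some $|t|<R$. Hence $d_{j,i}\le R$. ∎

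### C. Proof of Proposition 1

Let $e_i^{(m)}$ be an entry of least modulus. Fix $j\notin\mathcal L$, and put $\zeta=Mx_j-(M-1)x_i$. For $M=1$ we have $\zeta=x_j$, and for $M\ge2$ we have $|\zeta|>1$. In either case $\zeta$ is not a Byzantine point.

Give codeword $m$ the noise $-e_i^{(m)}\mathrm{ev}_{x_i}+\delta\,\mathrm{ev}_\zeta$, with $\delta\ne0$, and give the other codewords no noise. All the key equations are then nonsingular. The locator of codeword $m$ is $(z-\zeta)g_i$, and every other locator is $g$.

The average is $(z-x_j)g_i$, which vanishes at $x_j$ but not at $x_i$. Localization therefore fails throughout a neighbourhood of this noise vector. Its squared norm tends to $2A|e_i^{(m)}|^2$ as $\delta\to0$. The third fact in Appendix B completes the proof. ∎

### D. Proof of Theorem 3

Let $W$ be the $r\times M$ matrix of syndrome noise. Its contribution to $H_{n,b}$ has Frobenius norm at most $2\sqrt b\,\|W\|_F$. By Weyl's inequality, $|T(n)-T^\circ(n)|\le2\|W\|_F$.

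The noiseless entries of $H_{n,b}$ are $\sum_{k\in\mathcal L}(x_k-x_n)x_k^a\,e_k^{(m)}x_k^c$. This matrix is a sum of $A$ matrices of rank at most one, and one of them vanishes when $n\in\mathcal L$. So $T^\circ(n)=0$ on $\mathcal L$. An error therefore requires $\|W\|_F\ge\tau/4$, which proves the probability bound.

**Part (a).** The first $A$ rows of the noiseless $H_{j,A}$ form the matrix $[B_j^{(1)}\ \cdots\ B_j^{(M)}]$. Since each block is symmetric,

$$A\,T^\circ(j)^2\ge\min_{\|y\|=1}\sum_m\|B_j^{(m)}y\|^2\ge\sum_m\sigma_{\min}\big(B_j^{(m)}\big)^2.$$

For each fully corrupted codeword, Theorem 2(b) gives $\sigma_{\min}(B_j^{(m)})^2\ge(d^{(m)})^2/A$. This proves the stated inequality.

If $B_j^{(m)}y=0$ for all $m$, then multiplying by $\ell_k^T$ gives $e_k^{(m)}(x_k-x_j)y(x_k)=0$ for all $k$ and $m$. Every row of $E$ is nonzero, so $y\in\mathcal P_{A-1}$ has $A$ roots and is zero. Thus $\tau>0$.

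**Part (b).** Choose $j\notin\mathcal L$ with $T^\circ(j)=\tau$. Let $U$ be the $(r-1)\times A$ matrix with entries $x_k^a(x_k-x_j)$, and put $\rho=\sigma_A(U)>0$. The noiseless $H_{j,1}$ equals $UE$, so $\tau\ge\rho\,\sigma_A(E)>0$.

Take a unit vector $u$ with $\|Uu\|=\rho$, and an index $i$ with $|u_i|\ge A^{-1/2}$. Put $\varphi=\sum_{k\in\mathcal L}u_k\,\mathrm{ev}_{x_k}$. For $h\in\mathcal P_{r-2}$, inequality (6) gives

$$|\varphi((z-x_j)h)|\le\rho\|h\|\le\frac{r\rho}{2\sqrt2}\|(z-x_j)h\|.$$

So $\varphi$ lies within $r\rho/(2\sqrt2)$ of the line spanned by $\mathrm{ev}_{x_j}$. We can therefore choose $u_j\ne0$ with $\|\varphi+u_j\,\mathrm{ev}_{x_j}\|\le r\rho/2$.

Set $E_j=0$, and define $E'_k=E_k-(u_k/u_i)E_i$ for $k\in\mathcal L\cup\{j\}$. Row $i$ vanishes. The rows indexed by $\mathcal L'=(\mathcal L\setminus\{i\})\cup\{j\}$ are linearly independent. The noiseless syndromes of $E$ and $E'$ are at Frobenius distance

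$$\Delta\le\frac{r\rho\sqrt A}{2}\sigma_1(E)\le\frac{r\sqrt A}2\cdot\frac{\sigma_1(E)}{\sigma_A(E)}\,\tau.$$

For small $\nu$, a consistent localizer outputs $\mathcal L'$ with probability at least $1/2$ under $E'$. By the Neyman–Pearson lemma, it outputs $\mathcal L'$ with probability at least $Q(\sqrt2\Delta/\nu)$ under $E$, where $Q$ is the standard normal tail. Its exponent at $E$ is thus at most $\Delta^2$, which gives the stated bound. ∎

### E. Proof of Theorem 4

Put $c_b=\cot(\pi b/(2\mu))$ and $C=\prod_{b=1}^{A-1}c_b$, so that $\Xi=\Xi(\mu,A)=\mu C^2$. Since $t\le\tan t\le4t/\pi$ on $[0,\pi/4]$,

$$c_1\le2\mu/\pi,\qquad c_b\ge\mu/(2A)\ge1\quad\text{for }b\le A.$$

Identify each $\ell_k$ with its coefficient vector. Inverting the Vandermonde factorization of $B_j$ gives

$$B_j^{-1}=\sum_{k\in\mathcal L}\frac{\ell_k\ell_k^T}{e_k(x_k-x_j)}. \tag{10}$$

**Upper bound.** Fix $k\in\mathcal L$. Averaging $e_kB_j^{-1}$ over all choices of errors in $\{1,-1\}$ leaves only the $k$-th term of (10). Some choice therefore has $1/\lambda_j\ge\|\ell_k\|^2/|x_k-x_j|$. For this choice, Theorem 2(b) gives

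$$d_{j,i}\le\frac{\sqrt A\,|x_k-x_j|}{\|\ell_k\|^2}\le\frac{A^{3/2}|x_k-x_j|}{|\ell_k(-x_k)|^2}. \tag{11}$$

Relabel the points of $\mathcal Q$ in cyclic order modulo $\mu$. Let $\theta_{k,o}$ be the length of the arc from point $k$ to point $k+o$, traversed in the direction given by the sign of $o$. Its average over $k$ is $2\pi|o|/\mu$. Let $o_1,\dots,o_{A-1}$ be the first terms of $1,-1,2,-2,\dots$, so that $|o_b|\le(b+1)/2$.

Define $\psi(\theta)=\ln\cot(\theta/2)$ for $0<\theta\le\pi/2$, and $\psi(\theta)=0$ for larger $\theta$. This function is convex and nonincreasing. Apply Jensen's inequality to $\psi$ and to $-\ln$. Some $k$ then satisfies

$$2\sum_{b=1}^{A-1}\psi(\theta_{k,o_b})-\ln\theta_{k,A}\ \ge\ 2\sum_{b=1}^{A-1}\ln c_{b+1}-\ln\frac{2\pi A}\mu.$$

Let $\mathcal L$ consist of $k$ and those points $k+o_b$ with $\theta_{k,o_b}<\pi/2$. Let $j=k+A$, which is outside $\mathcal L$ because $\mu\ge2A$. Then

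$$\ln|\ell_k(-x_k)|=\sum_b\psi(\theta_{k,o_b}),\qquad |x_k-x_j|\le\theta_{k,A}.$$

Also $\prod_{b=1}^{A-1}c_{b+1}=Cc_A/c_1\ge\pi C/(4A)$. Hence (11) yields

$$d_*(\mathcal Q)\le A^{3/2}\cdot\frac{2\pi A}{\mu}\Big(\frac{4A}{\pi C}\Big)^2\le\frac{11A^{9/2}}{\Xi}.$$

**Lower bound.** For $b\ge1$, an arc containing $b+1$ points of $\mathcal Q_{even}$ has length at least

$$\frac{2\pi}N\Big\lfloor\frac{bN}\mu\Big\rfloor\ge\frac{2\pi}\mu\max\{b-1,\tfrac12\}. \tag{12}$$

In particular, distinct points are at Euclidean distance at least $2/\mu$.

We next bound the Lagrange polynomials. Rotate so that $x_k=1$, and let $\zeta=e^{2\iota\beta}$ with $0<\beta<\pi$. For $x=e^{\iota\theta}$,

$$\frac{|\zeta-x|}{|1-x|}=|\cos\beta-\sin\beta\cot(\theta/2)|.$$

For $y>1$, this ratio is at least $y$ exactly on an arc containing $1$. The length of that arc is

$$2\arctan\frac{\sin\beta}{y+\cos\beta}+2\arctan\frac{\sin\beta}{y-\cos\beta}=2\arctan\frac{2y\sin\beta}{y^2-1}\le4\arctan\frac1y.$$

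Compare this with (12). Among the other points of $\mathcal Q_{even}$, the largest ratio is at most $\cot(\pi/(4\mu))\le4\mu/\pi$. For $2\le b\le A-1$, the $b$-th largest is at most $c_{b-1}$. All these bounds are at least one, so they also cover ratios not exceeding one.

The value $|\ell_k(\zeta)|$ is a product of at most $A-1$ of these ratios. For $A\ge2$, every Lagrange polynomial on at most $A$ points of $\mathcal Q_{even}$ therefore satisfies

$$\|\ell_k\|_\infty\le\frac{4\mu}{\pi}\cdot\frac{C}{c_{A-1}}\le3AC.$$

The final bound is trivial for $A=1$.

For $|e_k|\ge1$, equation (10) now gives $1/\lambda_j\le A\mu(3AC)^2/2$. Furthermore,

$$\frac{gg_i}{g'(x_i)g(x_j)}=\frac{z-x_i}{x_j-x_i}\cdot\ell_i\cdot\frac{g_i}{g_i(x_j)}.$$

The last factor is a Lagrange polynomial for $(\mathcal L\setminus\{i\})\cup\{j\}$, so $1/\omega_{j,i}\le\mu(3AC)^2$. Thus $\min\{\lambda_j,\omega_{j,i}\}\ge1/(9A^3\Xi)$. Theorem 2(b) gives $d_*(\mathcal Q_{even})\ge1/(36A^4\Xi)$. ∎

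## References

[1] R. Borah and J. Harshan, "Robust analog Lagrange coded computing: Theory and algorithms via discrete Fourier transforms," arXiv:2510.20379.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] M. Soleymani, H. Mahdavifar and A. S. Avestimehr, "Analog Lagrange coded computing," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[4] R. Borah, J. Harshan and A. Sharma, "Balancing privacy and robustness in coded computing under profiled workers," arXiv:2601.18661.

[5] R. Borah and J. Harshan, "Robust Berrut-approximated coded computing via discrete cosine transforms," arXiv:2607.22427.

[6] S. Stein, "Unified analysis of certain coherent and noncoherent binary communications systems," *IEEE Trans. Inf. Theory*, 1964.

[7] R. F. Pawula, S. O. Rice and J. H. Roberts, "Distribution of the phase angle between two vectors perturbed by Gaussian noise," *IEEE Trans. Commun.*, 1982.

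[8] B. Beckermann, G. H. Golub and G. Labahn, "On the numerical condition of a generalized Hankel eigenvalue problem," *Numer. Math.*, 2007.

[9] R. Katz, N. Diab and D. Batenkov, "On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents," *Appl. Comput. Harmon. Anal.*, 2024.

[10] G. Takos and C. N. Hadjicostis, "Determination of the number of errors in DFT codes subject to low-level quantization noise," *IEEE Trans. Signal Process.*, 2008.

[11] S. M. Rump, "Structured perturbations part I: Normwise distances," *SIAM J. Matrix Anal. Appl.*, 2003.

[12] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[13] T.-J. Shan, M. Wax and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.

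[14] G. Rath and C. Guillemot, "Subspace algorithms for error localization with quantized DFT codes," *IEEE Trans. Commun.*, 2004.

[15] W. Li, Z. Zhu, W. Gao and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," *IEEE Trans. Signal Process.*, 2022.

[16] A. M. Subramaniam, A. Heidarzadeh and K. R. Narayanan, "Collaborative decoding of polynomial codes for distributed computation," arXiv:1905.13685.

[17] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" arXiv:2004.09643.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Section 4.4.
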